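# A SHORT CONVERGENCE PROOF FOR CUTTING PLANE ALGORITHMS THAT DROP ROWS

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy showed that a cutting plane algorithm with linear programming subproblems has only optimal limit points, provided that nonbasic cuts are dropped only when the basic dual variables and the basis determinant are uniformly bounded away from zero. We derive this theorem from one observation: the inequality obtained by adding a small fixed multiple of a cut to the current objective bound holds in every later subproblem, even after the cut is dropped. The proof uses Cramer's rule and a single passage to the limit.

---

The algorithms of Kelley [3] and Veinott [8] keep every cut they generate. Topkis [7] and Eaves and Zangwill [2] proved that nonbinding cuts can be discarded when the objective is strictly quasi-concave. With a linear objective, unrestricted dropping can cycle. Murphy [6] gave an example of this, together with a test on the dual basis, his Condition 1, under which dropping is safe. His main result, Theorem 1 of [6], states that every limit point of the trial solutions is then optimal. We give a new proof of that theorem.

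The proof in [6] refers to earlier convergence theorems when the number of rows is unbounded. Otherwise it bounds the dual variables, constructs three limiting linear programs, and applies a continuity theorem of Hoffman and Karp. Iterations at which the test fails need a further argument. Two shorter routes noted in [6] yield less. One, through [2], forbids all further dropping once the dual variables fail the test. The other, Condition 3 of [6], gives optimality only along selected iterates. We know of no other proof of the full theorem.

Our proof consists of Lemma 2 and Theorem 1 below. It treats all iterations alike, and it uses no limiting programs, no continuity theorem and no earlier convergence result. Its ingredients are old. The stability of a nondegenerate basis under small changes of the objective is standard sensitivity analysis [1]; see also Mangasarian [4]. The determinant estimate occurs in Murphy's discussion of his condition. The final passage to the limit is Kelley's. The contribution here is to tilt the objective by a cut, which gives an inequality that no later dropping can destroy.

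The problem is to maximize $f(x_1,\dots,x_n)$ over nonnegative variables subject to $g_i\le 0$ for $i=1,\dots,m$, where each $g_i(0)<0$ and the feasible region is bounded. As in [6], choose $c$ with $f(0)+c>0$, write $x=(x_0,\dots,x_n)$, and put $g_0(x)=x_0-f(x_1,\dots,x_n)-c$. The problem becomes (NLP)

$$\text{maximize } x_0 \quad\text{subject to}\quad x\in S=\{x\in X:\ G(x)\le 0\}, \tag{1}$$

where $G=\max\{g_0,\dots,g_m\}$ and $X=\{x: 0\le x_j\le d_j,\ j=0,\dots,n\}$ is a box containing the feasible region. The functions $g_i$ and their gradients are continuous on $X$, and $G(0)<0$. We write $e=(1,0,\dots,0)$, and $|\cdot|$ for Euclidean length.

## Cutting Plane Functions

The convergence proof needs only the following properties of the cuts, which are those of Topkis [7].

**Definition 1.** A *limiting cutting plane function* assigns to each $x\in X\setminus S$ one or more pairs $(a,b)\in\mathbb R^{n+1}\times\mathbb R$, called cuts at $x$, such that:

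(i) $a\cdot y\le b$ for every cut and every $y\in S$;

(ii) the set of all cuts is bounded;

(iii) if $(a^k,b^k)$ is a cut at $x^k$, and $(x^k,a^k,b^k)\to(\bar x,\bar a,\bar b)$ with $\bar x\notin S$, then $\bar a\cdot\bar x>\bar b$.

The cuts used in [6] are as follows. For $x\in X\setminus S$ let $\lambda(x)$ be the largest $\lambda\in[0,1]$ with $\lambda x\in S$. Choose $\alpha\in[\lambda(x),1]$, put $w=\alpha x$, choose $h$ with $g_h(w)=G(w)$, and set

$$a=\nabla g_h(w),\qquad b=a\cdot w-G(w). \tag{2}$$

Kelley's cut has $\alpha=1$, and Veinott's has $\alpha=\lambda(x)$. They are used under one of two hypotheses.

**(A)** The functions $g_0,\dots,g_m$ are convex on $X$. Any $\alpha\in[\lambda(x),1]$ is allowed.

**(B)** The functions $g_0,\dots,g_m$ are differentiable and quasi-convex on an open convex set containing $X$, $\nabla g_i\ne0$ at each zero of $g_i$ in $X$, and $\alpha=\lambda(x)$.

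The next lemma is not new: Murphy takes this fact from Topkis [7], and the bound (3) is close to Lemma 2 of [6]. It has nothing to do with dropping rows, and we prove it only to keep the paper self-contained.

**Lemma 1.** Under (A) or (B), formula (2) defines a limiting cutting plane function.

Proof: Property (ii) follows from continuity on the compact set $X$. By the definition of $\lambda(x)$ and continuity, $G(w)\ge0$, with equality when $\alpha=\lambda(x)$. We prove (i) together with

$$a\cdot w\ge\delta\quad\text{for some }\delta>0\text{ independent of the cut}. \tag{3}$$

Under (A), $a\cdot y-b\le g_h(y)$ for all $y\in X$. This gives (i). At $y=0$ it gives $a\cdot w\ge b\ge -G(0)$, and hence (3).

Under (B), $g_h(w)=0$, so quasi-convexity gives $a\cdot y\le a\cdot w=b$ whenever $g_h(y)\le0$. This gives (i). Choose $\rho>0$ with $G(y)<0$ for $|y|\le\rho$. Taking $y=\rho a/|a|$ gives $a\cdot w\ge\rho|a|$. Each $|\nabla g_i|$ is bounded away from zero on the compact set of zeros of $g_i$ in $X$, so (3) follows.

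By (3), $\alpha>0$ and $a\cdot x=a\cdot w/\alpha\ge\delta$. Therefore

$$a\cdot x-b=G(w)+(1-\alpha)\,a\cdot x\ \ge\ G(\alpha x)+(1-\alpha)\delta .$$

In the situation of (iii), pass to a subsequence on which $\alpha\to\bar\alpha$. Then $\bar a\cdot\bar x-\bar b\ge G(\bar\alpha\bar x)+(1-\bar\alpha)\delta$. Both terms on the right are nonnegative. The first is positive if $\bar\alpha=1$, and the second is positive otherwise. ∎

Hypothesis (B) must cover $g_0$, as the treatment of cuts in [6] also requires. The opening of [6] asks only that $f$ be quasi-concave, and this alone is not enough. Take $f=x_1^3$, $c=1$, $g_1=x_1-1$ and $X=[0,3]\times[0,2]$. Veinott's cut at the initial trial solution $(3,0)$ is $x_0\le1$. It removes the optimum $(2,1)$ before any row has been dropped.

## The Algorithm

Fix $\varepsilon>0$ and let $P_0=X$. At iteration $k$ the polytope $P_k$ is defined by the bounds of $X$ and the cuts currently retained. Write each of these rows, including the bounds, as $v_i\cdot x\le\beta_i$. We solve

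$$\text{maximize } e\cdot x\quad\text{subject to}\quad x\in P_k \tag{4}$$

and its dual

$$\text{minimize } \sum_i\beta_iy_i\quad\text{subject to}\quad \sum_i y_iv_i=e,\quad y\ge0. \tag{5}$$

By (i), $S\subseteq P_k\subseteq X$, so both are solvable. Let $x^k$ be an optimal solution of (4), with value $p_k$, and choose an optimal basic solution of (5). Its basis matrix $B_k$ has $n+1$ of the vectors $v_i$ as columns, and we call the corresponding rows of (4) *basic*. The basic dual variables are the components of $B_k^{-1}e$.

**Condition 1** (Murphy).

(a) Every component of $B_k^{-1}e$ is at least $\varepsilon$.

(b) $|\det B_k|>\varepsilon$.

If $x^k\in S$, the algorithm stops. Otherwise $P_{k+1}$ is formed in two steps. First, if Condition 1 holds, any of the nonbasic cuts may be dropped; in [6] all of them are. If it fails, nothing is dropped. Second, a cut $a^k\cdot x\le b^k$ at $x^k$ is added. The bounds of $X$ are always kept.

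## Convergence Under Condition 1

By (ii) there is an $M\ge1$ with $|a|\le M$ for every cut. Every column of every $B_k$ then has length at most $M$. Put

$$t=\varepsilon^2/M^{n+1}.$$

**Lemma 2.** Let $|a|\le M$. If an inequality $(e+ta)\cdot x\le\gamma$ holds on $P_k$, then it holds on $P_{k+1}$, and hence on every later polytope.

Proof: If Condition 1 fails at iteration $k$, then $P_{k+1}\subseteq P_k$. Suppose it holds. A determinant is at most the product of the lengths of its columns in absolute value. So, by Cramer's rule and (b), each component of $B_k^{-1}a$ has absolute value at most $M^{n+1}/\varepsilon=\varepsilon/t$. By (a),

$$B_k^{-1}(e+ta)\ge0 .$$

Thus $e+ta$ is a nonnegative combination of the normals of the basic rows. These rows are retained in $P_{k+1}$, and they are tight at $x^k$ by (a) and complementary slackness. Hence

$$(e+ta)\cdot x\le(e+ta)\cdot x^k\qquad\text{for all }x\in P_{k+1}. \tag{6}$$

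The right side is at most $\gamma$, because $x^k\in P_k$. ∎

**Theorem 1.** Let the cuts come from a limiting cutting plane function, for example from (2) under (A) or (B), and let rows be dropped only under Condition 1. If the algorithm stops, its last trial solution is optimal in NLP. Otherwise the limit of every convergent subsequence of $\{x^k\}$ is feasible and optimal in NLP.

Proof: The inequality $e\cdot x\le p_k$ holds on $P_k$, and so on $P_{k+1}$ by Lemma 2 with $a=0$. The cut $a^k\cdot x\le b^k$ also holds on $P_{k+1}$. Adding $t$ times the cut to the objective bound, we see that

$$(e+ta^k)\cdot x\le p_k+tb^k$$

holds on $P_{k+1}$. By Lemma 2 it holds on $P_l$ for every $l>k$. At $x=x^l$ it reads

$$t\,(a^k\cdot x^l-b^k)\le p_k-p_l\qquad\text{for all } l>k. \tag{7}$$

Let a subsequence of $\{x^k\}$ converge to $\bar x$. By (ii) we may assume that $(a^k,b^k)\to(\bar a,\bar b)$ along it. Apply (7) to consecutive indices $k<l$ of this subsequence. Both $p_k$ and $p_l$ tend to $e\cdot\bar x$, so $\bar a\cdot\bar x\le\bar b$. By (iii), $\bar x\in S$.

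Finally, $S\subseteq P_k$ gives $e\cdot x^k\ge e\cdot y$ for all $y\in S$ and all $k$. So a feasible trial solution, or a feasible limit of trial solutions, is optimal. ∎

## Further Consequences

The same inequalities give two facts that are not stated in [6].

**Corollary 1.** Under the hypotheses of Theorem 1, if Condition 1 holds at infinitely many iterations, then the whole sequence $\{x^k\}$ converges to an optimal solution.

Proof: Suppose Condition 1 holds at iteration $k$, and let $l>k$. By Lemma 2, (6) holds at $x=x^l$ for every $a$ with $|a|\le M$. Taking $a$ of length $M$ in the direction of $x^l-x^k$ gives

$$tM\,|x^l-x^k|\le p_k-p_l .$$

The values $p_k$ are nonincreasing and bounded, so they converge. Since $k$ can be taken arbitrarily large, $\{x^k\}$ is a Cauchy sequence. Its limit is optimal by Theorem 1. ∎

Eaves and Zangwill [2] base their theory on keeping trial solutions apart from one another. Inequality (7) gives such a separation explicitly.

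**Corollary 2.** Assume (A), use Kelley's cuts, and drop rows only under Condition 1. Let $D$ be the diameter of $X$, let $\eta>0$, and put $r=t\eta/(1+tM)$. Then $G(x^k)\ge\eta$ at no more than $(1+D/r)^{n+1}$ iterations.

Proof: For Kelley's cut, $a^k\cdot x^k-b^k=G(x^k)$. Hence (7) gives, for $l>k$,

$$t\,G(x^k)\le(e+ta^k)\cdot(x^k-x^l)\le(1+tM)\,|x^k-x^l| .$$

The open balls of radius $r/2$ about the iterates with $G(x^k)\ge\eta$ are therefore disjoint. They all lie in the ball of radius $(D+r)/2$ about the center of $X$, and comparing volumes gives the bound. ∎

Murphy gives related dropping rules for the generalized programming algorithm in [5]. We do not treat those, or the results of [6] on Condition 3 and on strictly quasi-concave objectives.
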